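\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\Sn}{\mathcal S_\nu}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\diff}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathfrak e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ul}[1]{\lVert#1\rVert_{\mathrm{ul}}}

\title{Diffusive prices and square-root impact\\
in a mean-field equilibrium of heterogeneous agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

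\begin{document}
\maketitle

\begin{abstract}
In the mean-field model of Lecl\`ere and Rosenbaum, agents with different
horizons hold positions equal to their forecasts, and their aggregate position
moves the price through a linear propagator. We ask which such markets turn
every common signal into a diffusive price, meaning that expected realized
variance stays bounded as the sampling step vanishes. Signals are arbitrary
square-integrable adapted processes with bounded long-term forecasts. The
propagator is convex, nonincreasing and possibly unbounded. Let $\MI(t)$ be the
impact of buying at unit rate for a time $t$, and let $\alpha\in(0,1]$ be the
fraction of impact that agents anticipate. When horizons have a sufficiently
regular density, we prove that the price is diffusive for every signal if and
only if $t/\MI(t)=1-\alpha+O(\sqrt t)$ as $t\downarrow0$, and we find the exact
order of the worst-case price increments. For $\alpha<1$, the criterion requires
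an exact tuning of liquidity. For rational agents, $\alpha=1$, it says that
short-time impact is at least of order $\sqrt t$. For rational agents with
$d\geq2$ generic horizons and power-law impact, the critical exponent $1/2$
becomes $1/2-2/(d-1)$. Six horizons can then make all prices diffusive, whereas
five cannot.
\end{abstract}

\section{Introduction}

Prices scale like a Brownian motion over short times, although the signals on
which people trade have no reason to do so. Lecl\`ere and Rosenbaum \cite{LR}
propose a model in which trading itself closes this gap. The price
\[
S_t=M_t+P_t+I_t,\qquad I_t=\int_0^tG(t-s)\,\diff\Pi_s,
\]
is the sum of a martingale $M$, a common signal $P$, and the propagator impact
\cite{BGPW,Gatheral} of the aggregate position $\Pi$. Forecast horizons
$\lambda$ have distribution $\nu$, and agents anticipate a fraction $\alpha$ of
collective impact, so that
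\begin{equation}\label{eq:model}
\Pi_t=\int\E\bigl[P_{t+\lambda}-P_t+\alpha(I_{t+\lambda}-I_t)
\bigm|\mathcal F_t\bigr]\,\nu(\diff\lambda).
\end{equation}
For a Gaussian--Volterra signal and a bounded kernel $G$, they show that the
direct contribution of the signal to the price disappears when
\begin{equation}\label{eq:cancel}
G(0)(1-\alpha)=1.
\end{equation}
They then obtain Brownian H\"older regularity for fractional signals and
suitable Gamma horizons, under a regularity hypothesis on the equilibrium
kernel.

Condition \eqref{eq:cancel} is destroyed by any change in the level of
liquidity, and rational agents, for whom $\alpha=1$, cannot meet it. If the
mechanism is to explain why prices are diffusive, it should work without such
tuning and whatever the signal. We determine when it does. We allow general
adapted signals and convex nonincreasing kernels that may be unbounded, and we
call a price diffusive if its expected realized variance stays bounded at high
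frequency. The answer is expressed through
\[
\MI(t):=\int_0^tG(s)\,\diff s,
\]
the mechanical impact of a metaorder executed at unit rate for a time $t$.
There are three groups of results.

\begin{itemize}
\item Suppose that $\nu$ has a sufficiently regular density; bounded variation
is enough. Over signals of unit size, the largest root-mean-square increment of
$P+I$ at lag $h$ is of exact order
\[
\sqrt h+\Bigl|\frac{h}{\MI(h)}-(1-\alpha)\Bigr|
\]
(Theorem~\ref{thm:modulus}). The price is diffusive for every signal if and only
if the second term is $O(\sqrt h)$, and it is then a martingale plus a process
of zero energy (Theorem~\ref{thm:main}). For $\alpha<1$, this refines
\eqref{eq:cancel}. For $\alpha=1$, it becomes the \emph{square-root bound}
\begin{equation}\label{eq:sqrt}
\liminf_{t\downarrow0}\frac{\MI(t)}{\sqrt t}>0,
\end{equation}
and this is the only case that survives a rescaling of $G$. For $\alpha=1$ and
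a density of bounded variation, \eqref{eq:sqrt} also characterizes the markets
in which copying the crowd never yields unbounded expected gains.

\item We next take $\alpha=1$ and ask how much heterogeneity is needed. For
$G(t)\propto t^{-\gamma}$ and any horizon law with bounded support, the critical
value of $\gamma$ is $1/2+\kappa(\nu)$, where $\kappa(\nu)$ measures how closely
the characteristic function of $\nu$ returns to one
(Theorem~\ref{thm:horizons}). For $d\geq2$ generic horizons,
$\kappa(\nu)=2/(d-1)$. With five horizons or fewer, no kernel in our class makes
all prices diffusive. With six generic horizons, $\gamma>9/10$ suffices. The
square root is the limit of these thresholds as $d\to\infty$.

\item Finally, we return to two questions of \cite{LR}, for horizons with a
regular density. With $\alpha=1$, a kernel $t^{-\gamma}$ and a fractional signal
of exponent $H<\min(1/2,1-\gamma)$, positions are locally fractional with
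exponent $H+\gamma$. The price is diffusive exactly when this exponent is at
least $1/2$, that is, when order flow is not antipersistent. We also show that
the model with $\alpha=1$ and a power-law kernel is the limit of
\eqref{eq:cancel} under the standard nearly unstable heavy-tailed Hawkes
scaling.
\end{itemize}

Several works connect impact laws with price efficiency. Jusselin and Rosenbaum
\cite{JuR} derive power-law impact from no-arbitrage, with a free exponent. The
kernel $t^{-1/2}$ arises from the latent order book of \cite{DBMB}. Bonart
\cite{Bonart} argues that diffusivity implies square-root impact, while
Bouchaud, Mastromatteo and T\'oth \cite{BMT} object that diffusivity alone
selects no impact law. The statement closest to ours is due to Sato, Fujiwara
and Kanazawa \cite{SFK}. For an exogenous flow of metaorders with impact
$Q^\delta$, they find that prices are diffusive at long times for every memory
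exponent if and only if $\delta\leq1/2$. Our result concerns short times, an
order flow determined in equilibrium, and kernels of no prescribed form. As in
\cite{SFK}, the threshold comes from asking for diffusivity over a whole class
of inputs, and it is one-sided. Since the model is linear, it does not explain
why empirical impact barely depends on the participation rate \cite{BMT}. We
also do not claim that a diffusive price is a semimartingale.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} solves it and
states the diffusivity criterion. Section~\ref{sec:horizons} treats horizon laws
without a density, and Section~\ref{sec:rough} treats fractional signals and
Hawkes propagators. The longer proofs are in the appendices.

\section{Price formation with general signals and singular impact}
\label{sec:model}

\subsection{Information and signals}

The filtration $(\mathcal F_t)_{t\geq0}$ satisfies the usual conditions and
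carries a Brownian motion $B$ and a square-integrable martingale $M$. We write
$\E_t=\E[\,\cdot\mid\mathcal F_t]$ for $t\geq0$ and $\E_t=0$ for $t<0$. A
\emph{process} is an element of $L^2_{\mathrm{loc}}(\R;L^2(\Omega))$, and
objects defined on $\R_+$ are extended by zero. For $T>0$, set
\[
\ul V^2:=\sup_{u\in\R}\E\int_u^{u+1}V_t^2\,\diff t,\qquad
\norm V_T:=\ul{\E_TV},\qquad
|V|_T^2:=\E\int_{-\infty}^TV_t^2\,\diff t .
\]
Let $\U$ be the space of processes with $V_t=\E_tV_t$ and $\norm V_T<\infty$
for all $T$. The second requirement says that forecasts made at a fixed date
remain bounded, in local mean square, as their horizon grows. It excludes
bubbles such as the exponential mode found in \cite{LR}.

A \emph{signal} is any $P\in\U$. This includes square-integrable martingales,
bounded adapted processes, and the Gaussian--Volterra signals
\[
P_t=(K*\diff B)_t:=\int_0^tK(t-s)\,\diff B_s,\qquad
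K\in L^2_{\mathrm{loc}}(\R_+),\quad \lim_{t\to\infty}K(t)=0,
\]
considered in \cite{LR}.

\subsection{Market impact and equilibrium}

Throughout, $G:(0,\infty)\to[0,\infty)$ is convex and nonincreasing, with
$0<\int_0^1G<\infty$. We put $G(0):=G(0+)\in(0,\infty]$ and $g:=-G'$. The impact
of a position $f$ is the distributional derivative $\I f:=(G*f)'$. When
$G(0)<\infty$, this equals $G(0)f-g*f$, as in \cite{LR}. For bounded Lipschitz
$f$ vanishing on a left half-line, Fubini's theorem gives
\begin{equation}\label{eq:marchaud}
\I f(t)=G(\infty)f(t)+\int_0^\infty\bigl(f(t)-f(t-s)\bigr)g(s)\,\diff s .
\end{equation}
The symbol of $\I$ and the average of $G$ are
\begin{align}
m(z)&:=G(\infty)+\int_0^\infty(1-e^{-zs})g(s)\,\diff s,
\qquad\operatorname{Re}z\geq0,\notag\\
\bar G(h)&:=\frac{\MI(h)}h=G(\infty)+\int_0^\infty\min(1,s/h)\,g(s)\,\diff s .
\label{eq:Gbar}
\end{align}

Fix $\alpha\in(0,1]$ and a probability measure $\nu$ on $(0,\infty)$. An
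\emph{equilibrium} for the signal $P$ is a pair $(\Pi,I)\in\U^2$ satisfying
$I=\I\Pi$ and \eqref{eq:model}. We write $X:=P+I$, so that $S=M+X$.

\subsection{Assumptions and notations}

Let $\Delta_hV_t:=V_{t+h}-V_t$, where always $0<h\leq1$. The quantity
$h^{-1}|\Delta_hV|_T^2$ is the expected realized variance of $V$ at step $h$,
averaged over the position of the sampling grid.

\begin{definition}[Diffusive processes]
A process $V\in\U$ is diffusive if $|\Delta_hV|_T=O(\sqrt h)$ as $h\downarrow0$
for every $T$. It has zero energy if $|\Delta_hV|_T=o(\sqrt h)$ for every $T$.
It is a Dirichlet process if it is the sum of a square-integrable martingale and
a process of zero energy.
\end{definition}

The last notion is F\"ollmer's \cite{Follmer}, in the time-averaged form of
\cite{RV} and without a continuity requirement. A square-integrable martingale
$N$ satisfies
\begin{equation}\label{eq:mart}
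|\Delta_hN|_T^2=\int_T^{T+h}\E N_t^2\,\diff t .
\end{equation}
Hence Dirichlet processes are diffusive, their martingale part is unique, and
$S$ is diffusive or Dirichlet if and only if $X$ is.

For $\xi\in(0,1]$, we say that $\nu$ is \emph{$\xi$-regular} if it has a density
$n$ with $\norm{\Delta_hn}_{L^1(\R)}\leq Ch^\xi$. Densities of bounded variation
are $1$-regular, and a Gamma law of shape $\xi$ is $\min(\xi,1)$-regular. No
moment of $\nu$ is required.

For a finite signed measure $\mu$ on $\R$, let
$\hat\mu(\omega):=\int e^{-i\omega s}\mu(\diff s)$ and
\[
(\T_\mu V)_t:=\int\E_tV_{t-s}\,\mu(\diff s),\qquad V\in\U .
\]
Since $\E_T(\T_\mu V)_t=\E_t(\mu*\E_TV)_t$, we have
$\norm{\T_\mu V}_T\leq|\mu|(\R)\norm V_T$. If $\mu$ is carried by $[0,\infty)$,
then $\T_\mu V=\mu*V$. Together with the tower property, this gives
\begin{equation}\label{eq:product}
\T_\mu\T_{\mu'}=\T_{\mu*\mu'}\quad
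\text{if $\mu$ is carried by $(-\infty,0]$ or $\mu'$ by $[0,\infty)$.}
\end{equation}
Let $\check\nu$ be the image of $\nu$ under $\lambda\mapsto-\lambda$, and
$\Sn:=\T_{\check\nu}$. With $Y:=P+\alpha I$, equation \eqref{eq:model} reads
$\Pi=\Sn Y-Y$. The positive constants $c$ and $C$ may change from line to line
and never depend on $h$.

\section{Equilibria and price diffusivity}\label{sec:main}

\subsection{Characterization of equilibria}

We take as unknown the consensus forecast $Z:=\Sn Y$. As $m$ is a Bernstein
function, $1/(1+\alpha m)$ is completely monotone \cite{SSV}. It is therefore
the Laplace transform of a positive measure $r$ on $[0,\infty)$ of mass at most
one. Comparing Laplace transforms gives
$r*(\mathbf 1_{\R_+}+\alpha G)=\mathbf 1_{\R_+}$. Thus, for processes vanishing
on a left half-line,
\begin{equation}\label{eq:resolvent}
f+\alpha\I f=V\quad\Longleftrightarrow\quad f=r*V .
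\end{equation}
Set $r_0:=r-(1-\alpha)\delta_0$ and $k:=\check\nu*(\delta_0-r)$. Since
$\operatorname{Re}m(i\omega)\geq0$,
\begin{equation}\label{eq:k}
|\hat k(\omega)|\leq\Bigl|\frac{\alpha m(i\omega)}{1+\alpha m(i\omega)}\Bigr|<1,
\qquad\omega\in\R .
\end{equation}

The following lemma is the classical Wiener--Hopf factorization \cite{Krein}.
See \cite{Smerlak} for a recent use of this method, combined with conditional
expectations, in optimal trading.

\begin{lemma}[Factorization]\label{lem:WH}
Let $a\in\delta_0+L^1(\R)$ be such that $\hat a$ takes no value in
$(-\infty,0]$. There are $b_\pm\in\delta_0+L^1(\R_\pm)$ with
$a*b_-*b_+=\delta_0$ such that $\T_a$ is invertible on $\U$, with inverse
$\T_{b_+}\T_{b_-}$.
\end{lemma}

\begin{proof}
By the Wiener--L\'evy theorem, $-\log\hat a=\hat\ell$ for some $\ell\in L^1(\R)$.
Let $b_\pm$ be the convolution exponential of $\ell\mathbf 1_{\R_\pm}$. By
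\eqref{eq:product}, $\T_a=\T_{b_-^{-1}}\T_{b_+^{-1}}$, and $\T_{b_\pm^{-1}}$ has
inverse $\T_{b_\pm}$.
\end{proof}

\begin{proposition}[Consensus equation]\label{prop:eq}
Equilibria for the signal $P$ correspond one-to-one to solutions $Z\in\U$ of
\begin{equation}\label{eq:Z}
\T_{\delta_0-k}Z=\T_{\check\nu*r}P,
\end{equation}
through
\begin{equation}\label{eq:PiX}
\Pi=r*(Z-P),\qquad X=Z+\alpha^{-1}r_0*(P-Z).
\end{equation}
If $\nu$ has a density, there is exactly one equilibrium, given by
\begin{equation}\label{eq:Zformula}
Z=b_+*\T_wP,\qquad w:=b_-*\check\nu*r,
\end{equation}
where $b_\pm$ are associated with $a=\delta_0-k$.
\end{proposition}

\begin{proof}
In equilibrium $\Pi=Z-Y$, that is, $\Pi+\alpha\I\Pi=Z-P$. By
\eqref{eq:resolvent}, $\Pi=r*(Z-P)$ and $Y=(\delta_0-r)*Z+r*P$. Applying $\Sn$
gives \eqref{eq:Z}, and $\alpha X=Y-(1-\alpha)P$ gives \eqref{eq:PiX}.
Conversely, let $Z$ solve \eqref{eq:Z}, and put $\Pi:=r*(Z-P)$ and
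$I:=(Z-P-\Pi)/\alpha$. Then $I=\I\Pi$ by \eqref{eq:resolvent}, and
$\Sn Y=Z=Y+\Pi$. If $\nu$ has a density, then $k\in L^1$, and
Lemma~\ref{lem:WH} applies by \eqref{eq:k}.
\end{proof}

For $\alpha=1$, \eqref{eq:PiX} reads $X=Z-\Pi$: the price is the consensus
forecast less a premium equal to the inventory of the crowd. Dispersed horizons
regularize the first term. A singular kernel regularizes the second, because a
fast change of inventory would have an impact larger than the signal that
motivates it.

\subsection{Price regularity for arbitrary signals}

The ratio $h/\MI(h)$ is the depth of the market at time scale $h$. Its distance
to $1-\alpha$,
\[
\eps_\alpha(h):=\Bigl|\frac h{\MI(h)}-(1-\alpha)\Bigr|,
\]
determines how much of the roughness of a signal can reach the price.

\begin{theorem}[Worst-case price increments]\label{thm:modulus}
Let $\nu$ be $\xi$-regular for some $\xi>1/2$, and let $T>0$. For all small $h$,
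\[
c\bigl(\sqrt h+\eps_\alpha(h)\bigr)
\leq\sup_{P\in\U,\ \norm P_{T+1}\leq1}|\Delta_hX|_T
\leq C\bigl(\sqrt h+\eps_\alpha(h)\bigr).
\]
\end{theorem}

\begin{theorem}[Diffusivity criterion]\label{thm:main}
Let $\nu$ be $\xi$-regular, with $\xi>1/2$ if $\alpha<1$ and any $\xi>0$ if
$\alpha=1$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] The equilibrium price is a Dirichlet process for every signal.
\item[(ii)] It is diffusive for every signal.
\item[(iii)] It is diffusive for every Gaussian--Volterra signal with
$K\in L^2(\R_+)$.
\item[(iv)] $t/\MI(t)=1-\alpha+O(\sqrt t)$ as $t\downarrow0$.
\end{enumerate}
Necessity requires no assumption on $\nu$: if (iv) fails, then for every horizon
law some signal as in (iii) has an equilibrium whose price is not diffusive.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\begin{remark}[H\"older regularity]
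If $P$ is Gaussian--Volterra, \eqref{eq:PiX} and \eqref{eq:Zformula} show that
$X=\mathcal K*\diff B$ for a deterministic kernel $\mathcal K$. Then
$\E|\Delta_hX_t|^2$ is nondecreasing in $t$, so diffusivity gives
$\E|\Delta_hX_t|^2\leq Ch$ on bounded intervals. By Kolmogorov's criterion, $X$
has a version that is locally $\rho$-H\"older for all $\rho<1/2$. This is the
consistency property sought in \cite{LR}.
\end{remark}

\subsection{The square-root bound and trading gains}

\begin{corollary}[Square-root bound]\label{cor:sqrt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha=1$ and let $\nu$ be $\xi$-regular for some $\xi>0$. The
price is diffusive for every signal if and only if \eqref{eq:sqrt} holds.
\item[(b)] Let $\alpha\in(0,1]$ and $\nu$ be arbitrary. If all equilibrium prices
are diffusive for two distinct positive multiples of $G$, then $\alpha=1$ and
\eqref{eq:sqrt} holds.
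\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha=1$, (iv) is \eqref{eq:sqrt}. For the kernel $\theta G$, (iv) forces
$1/(\theta G(0))=1-\alpha$. This holds for two values of $\theta$ only if both
sides vanish.
\end{proof}

In the setting of (a), the threshold depends neither on the horizon law nor on
the level of liquidity. For the power-law kernels
\begin{equation}\label{eq:power}
G(t)=c_0+c_1t^{-\gamma},\qquad c_0\geq0,\quad c_1>0,\quad0<\gamma<1,
\end{equation}
condition \eqref{eq:sqrt} reads $\gamma\geq1/2$.

Diffusivity also has a meaning in terms of profits. Consider a small trader who
copies $\Pi$ on a grid of step $h$ and trades at the price $S$. Averaged over the
position of the grid and over a last decision date in $[0,T]$, her expected gain
is
\[
\mathcal G_T(h):=\frac1{Th}\,\E\int_0^T(T-t)\,\Pi_t\,\Delta_hS_t\,\diff t .
\]

\begin{proposition}[Bounded gains]\label{prop:gains}
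Let $\alpha=1$ and let $\nu$ be $1$-regular. For any given signal,
$\limsup_{h\downarrow0}\mathcal G_T(h)<\infty$ for all $T$ if and only if the
price is diffusive. Hence gains are bounded for every signal if and only if
\eqref{eq:sqrt} holds.
\end{proposition}

This is also proved in Appendix~\ref{app:main}.

\begin{remark}[Endogenous volatility]
The martingale part of $X$ need not vanish. Let $\alpha=1$, assume
\eqref{eq:sqrt}, let $\nu$ be exponential with rate $\beta$, and let
$\beta_*\in(0,\beta)$ solve $\beta_*(1+m(\beta_*))=\beta$. In the variable
$z=i\omega$,
\[
\frac1{\hat b_-}=\frac{\beta/(1+m(z))-z}{\beta-z}\,\hat b_+ .
\]
The left side is holomorphic for $\operatorname{Re}z<0$. The right side is
holomorphic for $\operatorname{Re}z>0$, apart from a simple pole at $\beta$, and
vanishes at $\beta_*$. Both tend to one at infinity, so by Liouville's theorem
they equal $(\beta_*-z)/(\beta-z)$. Hence $w$ has bounded variation and
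$w(s)=\beta_*e^{\beta_*s}$ for $s<0$. The proof of Theorem~\ref{thm:main} shows
that $X-\T_wP$ has zero energy. For $P=K*\diff B$, the martingale part of $X$ is
therefore $\sigma B$, where
\[
\sigma=(w*K)(0)=\beta_*\int_0^\infty e^{-\beta_*t}K(t)\,\diff t .
\]
\end{remark}

\section{Horizon heterogeneity and resonances}\label{sec:horizons}

In this section $\alpha=1$, and $\nu$ need not have a density. If all agents
share a horizon $\lambda$, a deterministic $\lambda$-periodic signal gives no
reason to trade and can reach the price unchanged. More generally, the reaction
of the crowd to an oscillation of frequency $\omega$ is proportional to
\[
A(\omega):=1-\int e^{i\omega\lambda}\,\nu(\diff\lambda).
\]
Where $A$ is small, impact has to be correspondingly large.

\subsection{The critical impact exponent}

\begin{proposition}[Resonant signals]\label{prop:resonance}
Let $\alpha=1$ and let $\nu$ be arbitrary. If
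\[
\liminf_{\omega\to\infty}\sqrt\omega\,\MI(1/\omega)\,|A(\omega)|=0,
\]
then some bounded deterministic signal has an equilibrium whose price is not
diffusive.
\end{proposition}

For power-law kernels, this obstruction gives the exact critical exponent. Define
\[
\kappa(\nu):=\inf\Bigl\{\kappa\geq0:\
\liminf_{\omega\to\infty}\omega^\kappa|A(\omega)|>0\Bigr\}\in[0,\infty].
\]

\begin{theorem}[Heterogeneity and concavity of impact]\label{thm:horizons}
Let $\alpha=1$, let $G$ be given by \eqref{eq:power}, and let $\nu$ have bounded
support.
\begin{enumerate}
\item[(a)] If $\gamma>\frac12+\kappa(\nu)$, every signal has a unique
equilibrium, and its price is a Dirichlet process.
\item[(b)] If $\gamma<\frac12+\kappa(\nu)$, some bounded deterministic signal has
an equilibrium whose price is not diffusive.
\end{enumerate}
\end{theorem}

The case of equality is covered by Corollary~\ref{cor:sqrt} when $\nu$ is
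$\xi$-regular, for then $\kappa(\nu)=0$. We do not decide it in general.

\subsection{Finitely many horizons}

\begin{corollary}[Six horizons]\label{cor:six}
Let $\alpha=1$ and $\nu=\sum_{j=1}^dp_j\delta_{\lambda_j}$, with all $p_j>0$.
\begin{enumerate}
\item[(a)] If $d\leq5$, then for every kernel $G$ of Section~\ref{sec:model} some
signal has an equilibrium whose price is not diffusive.
\item[(b)] If $d\geq2$, then $\kappa(\nu)=2/(d-1)$ for Lebesgue-almost every
$(\lambda_1,\dots,\lambda_d)$. In particular, for $d=6$, almost every choice of
horizons, and a kernel \eqref{eq:power} with $\gamma>9/10$, the price is
diffusive for every signal.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:horizons}. As $\MI(t)$ is of order
$t^{1-\gamma}$ near zero, the critical exponent of metaorder impact for $d$
generic horizons is $\frac12-\frac2{d-1}$. The signals responsible for the
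correction are oscillations known in advance, like fine calendar effects. The
corollary makes no assertion about the fractional signals considered next.

\section{Rough signals and nearly unstable Hawkes propagators}\label{sec:rough}

\subsection{Order-flow persistence}

For $\theta\in(0,1)$, write $B^\theta_t:=\int_0^t(t-s)^{\theta-1/2}\,\diff B_s$.
We say that $V$ has \emph{order $s$} if $|\Delta_hV|_T=O(h^s)$ for all $T$.

\begin{proposition}[Fractional signals]\label{prop:frac}
Let $\alpha=1$, let $G$ be given by \eqref{eq:power}, and let $\nu$ be
$\xi$-regular for some $\xi>0$. Let $P=B^H$ with $0<H<1/2$ and
$\theta:=H+\gamma<1$, and set
\[
C_*:=\frac{\Gamma(H+1/2)}{c_1\Gamma(1-\gamma)\Gamma(\theta+1/2)} .
\]
Then $\Pi+C_*B^\theta$ has an order strictly larger than $\theta$. If
$\theta\geq1/2$, the price is diffusive. If $\theta<1/2$, then $S-C_*B^\theta$
has an order strictly larger than $\theta$, and the price is not diffusive.
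\end{proposition}

At small scales, signed order flow is thus a fractional noise of exponent
$H+\gamma$, and persistence of this flow guarantees a diffusive price. At
$\gamma=1/2$, the rough range $H\in(0,1/2)$ of signals is mapped exactly onto the
persistent range $(1/2,1)$ of order flows.

\subsection{Scaling limit of the cancellation condition}

Let $\psi$ be a nonincreasing probability density on $\R_+$ whose tail
$\bar\psi(t):=\int_t^\infty\psi$ is regularly varying with index
$-\gamma\in(-1,0)$. The scaling of \cite{JaR} uses the Hawkes kernels
$\alpha_LL\psi(L\,\cdot)$, where $L\to\infty$ and
$\bar\psi(L)/(1-\alpha_L)\to c_1\in(0,\infty)$. Their propagators
\cite{JuR,LR} are
\[
G_L(t):=1+\frac{\alpha_L}{1-\alpha_L}\,\bar\psi(Lt),
\]
and each pair $(\alpha_L,G_L)$ satisfies \eqref{eq:cancel}. The boundary limit in
\cite{LR} keeps the permanent fraction of impact fixed and does not cover this
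family.

\begin{proposition}[Hawkes limit]\label{prop:hawkes}
Let $\nu$ have a density and let $P\in\U$. Let $\Pi^L$ and $S^L$ be the
equilibrium position and price for $(\alpha_L,G_L)$, and let $\Pi$ and $S$ be
those for $\alpha=1$ and $G(t)=1+c_1t^{-\gamma}$. Then
$|\Pi^L-\Pi|_T+|S^L-S|_T\to0$ for every $T$.
\end{proposition}

For $\xi$-regular $\nu$, the limit price is therefore diffusive for every signal
exactly when $\gamma\geq1/2$. The value $1/2$ is also the one above which the
limit of the Hawkes model has a spot volatility \cite{JaR,JuR}. Both propositions
are proved in Appendix~\ref{app:rough}.

\appendix

\section{Smoothing by impact and by forecasts}\label{app:smooth}

We write $[W]_s:=\ul W+\sup_hh^{-s}\ul{\Delta_hW}$. Iterating the identity
$2\Delta_h=\Delta_{2h}-\Delta_h^2$ gives Marchaud's inequality
\begin{equation}\label{eq:second}
[W]_s\leq C\Bigl(\ul W+\sup_hh^{-s}\ul{\Delta_h^2W}\Bigr),\qquad0<s<1,
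\end{equation}
and its analogue for the family of seminorms $|\cdot|_T$.

\subsection{The impact resolvent}

\begin{lemma}\label{lem:impact}
Suppose that $\eps_\alpha(0+)=0$. For every process $V$ vanishing on a left
half-line,
\[
\ul{\Delta_h(r_0*V)}\leq C\eps_\alpha(h)\ul V .
\]
If $\eps_\alpha(h)=O(\sqrt h)$, then $r_0*V$ has zero energy for every $V\in\U$.
\end{lemma}

\begin{proof}
Put $f:=r*V$, so that $\ul f\leq\ul V$.

\emph{Case $\alpha<1$.} Here $G(0)=1/(1-\alpha)=1+\alpha G(0)$, and
\eqref{eq:resolvent} gives $r_0*V=\alpha(1-\alpha)\,g*f$. As $g$ is nonincreasing
and $\bar G(h)\leq(G(0)+G(h))/2$,
\[
\norm{\Delta_hg}_{L^1(\R)}=2\bigl(G(0)-G(h)\bigr)
\leq4\bigl(G(0)-\bar G(h)\bigr)\leq4G(0)^2\eps_\alpha(h).
\]

\emph{Case $\alpha=1$.} Here $r_0=r$ and $\eps_1=1/\bar G$. By convexity,
$G(t)=G(\infty)+\int(1-t/u)^+\varrho(\diff u)$ for a positive measure $\varrho$.
For $\omega>0$ and $x=\omega u$, the symbol of the kernel $(1-t/u)^+$ at
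$i\omega$ is
\[
1-\frac{\sin x}x+i\,\frac{1-\cos x}x .
\]
Its real and imaginary parts are nonnegative, with sum at least $c\min(1,x)$.
Since $\min(1,\omega u)\geq\min(1,\omega h)\min(1,u/h)$ and
$\bar G(h)\leq G(\infty)+\int\min(1,u/h)\varrho(\diff u)$, we obtain
\begin{equation}\label{eq:symbol}
|m(i\omega)|\geq c\min(1,|\omega|h)\,\bar G(h)
\geq\tfrac c2\,|e^{i\omega h}-1|\,\bar G(h).
\end{equation}

By mollification, we may assume that $V$ and $f$ are bounded and Lipschitz as
maps into $L^2(\Omega)$. Let $\chi$ be $1$-Lipschitz, equal to one on $[u,u+2]$
and to zero outside $[u-1,u+3]$. By \eqref{eq:marchaud} and $\I f=V-f$,
\[
\I(\chi f)(t)=\chi(t)(V_t-f_t)
+\int_0^\infty\bigl(\chi(t)-\chi(t-s)\bigr)f_{t-s}\,g(s)\,\diff s .
\]
The function $\chi-\chi(\cdot-s)$ is bounded by $\min(1,s)$ and supported in two
intervals of length four, and $\int\min(1,s)g(s)\,\diff s<\infty$. So
$\I(\chi f)$ has norm at most $C\ul V$ in $L^2(\R;L^2(\Omega))$. By
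\eqref{eq:symbol} and Plancherel's theorem, $\Delta_h(\chi f)$ has norm at most
$C\ul V/\bar G(h)$ in the same space. It coincides with $\Delta_hf$ on $[u,u+1]$,
which proves the bound.

If $\eps_\alpha(h)=O(\sqrt h)$, truncating $V$ at time $T+1$ gives
$|\Delta_h(r_0*V)|_T\leq C\sqrt h\,|V|_{T+1}$, whether or not $V$ is adapted. The
left side is $O(h)$ when $V$ is Lipschitz with compact support in $(0,\infty)$.
Such processes are dense, and the last claim follows.
\end{proof}

\subsection{The consensus forecast}

The dyadic construction of the martingale below is in the spirit of the
stochastic sewing lemma \cite{Le}.

\begin{lemma}\label{lem:forecast}
Let $Z=b_+*\T_wP$, where $P\in\U$, $w$ is a finite measure and
$b_+\in\delta_0+L^1(\R_+)$. Let $s\in(0,1]\setminus\{1/2\}$, and suppose that
$[w*\E_{T+1}P]_s<\infty$ for all $T$. Then
\[
|\Delta_hZ|_T\leq C\,[w*\E_{T+1}P]_s\,h^{\min(s,1/2)},
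\]
with $C$ independent of $P$. If $s>1/2$, then $Z$ is a Dirichlet process and
$Z-\T_wP$ has zero energy.
\end{lemma}

\begin{proof}
Fix $T$, and put $W:=w*\E_{T+1}P$ and $U:=\T_wP$. Then $U_t=\E_tW_t$ for
$t\leq T+1$, and for $t\leq T$,
\[
\Delta_hU_t=\E_{t+h}\Delta_hW_t+(D_hW)_t,\qquad
(D_hW)_t:=(\E_{t+h}-\E_t)W_t .
\]
Both terms vanish for $t<-1$, and the first has $|\cdot|_T$-norm at most
$C[W]_sh^s$.

Let $J$ be a bounded interval with integer endpoints containing $[-1,T+2]$. Let
$W^j$ be the average of $W$ over the dyadic intervals $[a,b)\subset J$ of length
$2^{-j}$, and put $V^0:=W^0$ and $V^j:=W^j-W^{j-1}$. Then $W=\sum_jV^j$ in
$L^2(J;L^2(\Omega))$. On the two halves of an interval of generation $j-1$, $V^j$
equals $\mp\frac12$ times the average of $\Delta_{2^{-j}}W$ over the left half.
Hence
\[
v_j:=\norm{V^j}_{L^2(J;L^2(\Omega))}\leq C[W]_s2^{-js}.
\]
For $\zeta\in L^2(\Omega)$, orthogonality gives
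$\int_\R\E|(\E_{t+h}-\E_t)\zeta|^2\,\diff t\leq h\,\E\zeta^2$. We apply this to
each value $V^j_a$ and use $\sum_a\E|V^j_a|^2=2^jv_j^2$. Since $\E_{t+h}-\E_t$ is
also a contraction,
\begin{equation}\label{eq:haar}
|D_hV^j|_T\leq\min(1,2^jh)^{1/2}\,v_j .
\end{equation}
Summing over $j$ proves the bound for $U$, and convolution with $b_+$ preserves
it.

Now let $s>1/2$, and define the martingales
\[
N^j_t:=\E_t\sum_{[a,b)}(\E_b-\E_a)V^j_a,
\]
where the sum runs over generation $j$. They satisfy
$\E|N^j_t|^2\leq2^jv_j^2$, so $N:=\sum_jN^j$ is a square-integrable martingale.
Let $h<2^{-j}$ and $t\in[a,b)$, $t\leq T$. The difference
$\Delta_hN^j_t-(D_hV^j)_t$ is zero if $t+h\leq b$, and equals
$(\E_{t+h}-\E_b)(V^j_b-V^j_a)$ otherwise. By right-continuity of the filtration,
$h^{-1/2}|\Delta_hN^j-D_hV^j|_T\to0$ for each $j$. By \eqref{eq:mart} and
\eqref{eq:haar}, this quantity is at most $2\cdot2^{j/2}v_j$ for all $h$, which
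is summable. Therefore $|\Delta_h(U-N)|_T=o(\sqrt h)$. By \eqref{eq:mart}, the
martingales obtained for $T<T'$ agree on $[0,T]$, so $U$ is a Dirichlet process.

Finally, for $e\in L^1(\R_+)$ we have $|\Delta_h(e*U)|_T\leq C\norm e_1\sqrt h$,
and the left side is $O(h)$ if $e\in C^1_c(0,\infty)$. By density,
$Z-U=(b_+-\delta_0)*U$ has zero energy.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Test equilibria}

For the lower bounds, we choose the position first and compute the signal that
produces it. Here $\nu$ is arbitrary. If a deterministic function $\phi$ is
supported in $[0,h]$, so is $\Sn\phi$, and
$\norm{\Sn\phi}_2\leq\nu((0,h])\norm\phi_2$. Fix $h_0\leq1$ with
$\nu((0,h_0])\leq1/4$. Let $\mathcal E$ be the Banach space of functions
$\phi\in L^2(\R)$ supported in $[0,h_0]$ with $\I\phi\in L^2(\R)$, normed by
$\norm\phi_{\mathcal E}:=\norm\phi_2+\norm{\I\phi}_2$. For $\phi\in\mathcal E$,
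set
\[
F:=-\sum_{j\geq0}\Sn^j\phi,\qquad K:=F-\alpha\I\phi,\qquad
\mathcal K_\phi:=F+(1-\alpha)\I\phi .
\]
Then $\norm K_2\leq2\norm\phi_{\mathcal E}$. For $t>h_0$, we have
$K(t)=\alpha(g*\phi)(t)$, which tends to zero at infinity. Since
$\Sn F-F=\phi$, the pair $(\phi*\diff B,\I\phi*\diff B)$ is an equilibrium for
$P=K*\diff B$, with $X=\mathcal K_\phi*\diff B$. By It\^o's isometry,
\begin{equation}\label{eq:ito}
\norm P_{T+1}\leq2\norm\phi_{\mathcal E},\qquad
|\Delta_hX|_T\geq\sqrt T\,\norm{\mathcal K_\phi}_{L^2(0,h)} .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\phi_h(t):=\min(t/h,1-t/h)^+$. For all small $h$,
\[
\norm{\mathcal K_{\phi_h}}_{L^2(0,h)}\geq c\,\eps_\alpha(h)\norm{\phi_h}_{\mathcal E}.
\]
\end{lemma}

\begin{proof}
We have $\norm{\phi_h}_2^2=h/12$ and
$\norm{\phi_h-\phi_h(\cdot-s)}_2\leq\sqrt h\min(1,s/h)$. By \eqref{eq:marchaud},
\eqref{eq:Gbar} and $\bar G(h)\geq\bar G(1)>0$, it follows that
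$\norm{\phi_h}_{\mathcal E}\leq C\sqrt h\,\bar G(h)$. It remains to show that
\begin{equation}\label{eq:lower}
\norm{\mathcal K_{\phi_h}}_{L^2(0,h)}\geq c\sqrt h\,\bigl|1-(1-\alpha)\bar G(h)\bigr| .
\end{equation}
Note that $\norm{F+\phi_h}_2=o(\sqrt h)$, because $\nu((0,h])\to0$. This already
proves \eqref{eq:lower} when $\alpha=1$. Let $\alpha<1$.

If $G(0)=\infty$, concavity of $\MI$ gives
\[
\int_0^{h/2}\I\phi_h=(G*\phi_h)(h/2)\geq\tfrac14\MI(h/4)\geq\tfrac1{16}\MI(h).
\]
Thus $\norm{\I\phi_h}_{L^2(0,h)}\geq\sqrt h\,\bar G(h)/16$. This dominates
$\norm F_2$, since $\bar G(h)\to\infty$, and \eqref{eq:lower} follows.

If $G(0)<\infty$, then
\[
-\mathcal K_{\phi_h}=\bigl[1-(1-\alpha)G(0)\bigr]\phi_h
+\sum_{j\geq1}\Sn^j\phi_h+(1-\alpha)\,g*\phi_h .
\]
The last two terms are nonnegative, and are $o(\sqrt h)$ in $L^2(0,h)$. This
proves \eqref{eq:lower} if the bracket is nonzero. If it vanishes, we use
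$G(h/2)\leq\bar G(h)$ to get
\[
\int_0^h|\mathcal K_{\phi_h}|\geq(1-\alpha)\int_0^{h/2}g\int_0^{h/2}\phi_h
\geq\frac h8\bigl(1-(1-\alpha)\bar G(h)\bigr)\geq0,
\]
and conclude by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Price increments and trading gains}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
Lemma~\ref{lem:test} and \eqref{eq:ito} give the lower bound $c\,\eps_\alpha(h)$.
The signal $P=B$ has equilibrium $\Pi=I=0$, which gives the lower bound
$c\sqrt h$.

By Proposition~\ref{prop:eq}, $\norm Z_{T+1}+\norm X_{T+1}\leq C\norm P_{T+1}$.
This proves the upper bound if $\eps_\alpha(0+)>0$. For any kernel,
$\xi$-regularity gives $[w*V]_\xi\leq C\ul V$, so Lemma~\ref{lem:forecast} yields
\begin{equation}\label{eq:Zdiff}
|\Delta_hZ|_T\leq C\sqrt h\,\norm P_{T+1}.
\end{equation}
If $\eps_\alpha(0+)=0$, we bound the remaining term of $X$ in \eqref{eq:PiX} by
applying Lemma~\ref{lem:impact} to $V=\E_{T+1}(P-Z)$.
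\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii), and (ii) implies (iii). Suppose that (iv) fails, with
$\nu$ arbitrary, and choose $h_j\downarrow0$ such that
$\eps_\alpha(h_j)/\sqrt{h_j}\to\infty$. By Lemma~\ref{lem:test}, the bounded
operators $\phi\mapsto h_j^{-1/2}\mathcal K_\phi\mathbf 1_{(0,h_j)}$ from
$\mathcal E$ to $L^2$ have unbounded norms. By the Banach--Steinhaus theorem,
they are unbounded at a single $\phi\in\mathcal E$. By \eqref{eq:ito}, the
corresponding price is not diffusive. This proves the last assertion, and that
(iii) implies (iv).

Assume (iv), and let $V=\E_{T+1}P$. If $\xi>1/2$, then $[w*V]_\xi<\infty$. If
$\alpha=1$, Lemma~\ref{lem:impact} gives
\[
\ul{\Delta_h^2(w*V)}\leq C\norm{\Delta_hn}_1\,\ul{\Delta_h(r*V)}
\leq Ch^{\xi+1/2}\ul V,
\]
so $[w*V]_s<\infty$ for some $s>1/2$ by \eqref{eq:second}. In both cases $Z$ is a
Dirichlet process by Lemma~\ref{lem:forecast}. By \eqref{eq:PiX} and
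Lemma~\ref{lem:impact}, $X-Z$ has zero energy. This proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gains}]
We have $S=M+Z-\Pi$, and $M$ does not contribute to $\mathcal G_T(h)$. For
$t\geq0$,
\[
\E_t\Delta_hZ_t=\int\E_tX_{t+\lambda}\bigl(n(\lambda-h)-n(\lambda)\bigr)\,\diff\lambda .
\]
This has $|\cdot|_T$-norm $O(h)$, so $Z$ contributes $O(1)$. Next,
$-2\Pi\,\Delta_h\Pi=(\Delta_h\Pi)^2-\Delta_h(\Pi^2)$, and a change of variable
gives $\bigl|\E\int_\R(T-t)^+\Delta_h(\Pi^2)_t\,\diff t\bigr|\leq h|\Pi|_{T+1}^2$.
Hence
\[
\mathcal G_T(h)=\frac1{2Th}\,\E\int_\R(T-t)^+(\Delta_h\Pi_t)^2\,\diff t+O(1).
\]
This is bounded for all $T$ if and only if $\Pi$ is diffusive. As $Z$ is
diffusive by \eqref{eq:Zdiff}, this holds if and only if $S$ is diffusive.
\end{proof}

\section{Proofs of Section~\ref{sec:horizons}}\label{app:horizons}

\subsection{Resonant signals}

\begin{proof}[Proof of Proposition~\ref{prop:resonance}]
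Choose $\omega_j\to\infty$ realizing the lower limit, and write
$A(\omega_j)=\rho_je^{i\theta_j}$ with $\rho_j\geq0$. Then
$a_j:=1+\rho_j\bar G(1/\omega_j)=o(\sqrt{\omega_j})$. Put
\[
F_j(t):=\sin(\omega_jt-\theta_j)\mathbf 1_{t\geq0},\qquad
\phi_j(t):=(\Sn F_j-F_j)(t)=-\rho_j\sin(\omega_jt)\mathbf 1_{t\geq0}.
\]
The function $\phi_j$ is Lipschitz on $\R$, and \eqref{eq:marchaud} and
\eqref{eq:Gbar} give $|\I\phi_j|\leq2\rho_j\bar G(1/\omega_j)\leq2a_j$. For
$x\in\ell^1$, the series
\[
X:=\sum_j\frac{x_j}{a_j}F_j,\qquad\Pi:=\sum_j\frac{x_j}{a_j}\phi_j,\qquad
I:=\sum_j\frac{x_j}{a_j}\I\phi_j
\]
converge uniformly, and $(\Pi,I)$ is an equilibrium for the bounded signal
$P:=X-I$. Let $h_j:=\pi/\omega_j$, so that $\Delta_{h_j}F_j=-2F_j$ on $\R_+$. For
large $j$, the operator $x\mapsto h_j^{-1/2}\Delta_{h_j}X$ from $\ell^1$ to
$L^2(0,1)$ has norm at least $c\sqrt{\omega_j}/a_j$, which tends to infinity. The
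Banach--Steinhaus theorem provides $x$ for which $X$ is not diffusive.
\end{proof}

\subsection{Factorization with small divisors}

Assume the hypotheses of Theorem~\ref{thm:horizons}(a), and fix $\kappa$ with
$\kappa(\nu)<\kappa<\gamma-1/2$. Lemma~\ref{lem:WH} need not apply to
$\delta_0-k$, since $k$ may be singular and $1-\hat k$ may come arbitrarily close
to zero. We remove these near-zeros with a factor carried by $(-\infty,0]$. Put
\[
\ee(s):=e^s\mathbf 1_{s<0},\qquad a_0:=\delta_0-\check\nu+\ee,\qquad
A_0(\omega):=\hat a_0(\omega)=A(\omega)+\frac1{1-i\omega}.
\]
On the closed upper half-plane,
\begin{equation}\label{eq:A0}
\operatorname{Re}A_0\geq\operatorname{Re}\hat\ee\geq|\hat\ee|^2>0 .
\end{equation}
On $\R$, the function $A_0$ is smooth, and it is bounded together with its
derivatives. Since $\kappa(\nu)<\kappa<1$, we have
$|A_0(\omega)|\geq c(1+|\omega|)^{-\kappa}$.

\begin{lemma}[Division by $A_0$]\label{lem:division}
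For $v\in\{r,\ee\}$, there is $q_v\in L^1(\R)$ with $a_0*q_v=v$. Moreover,
$[q_v*V]_s\leq C\ul V$ for each $s\in(0,\gamma-\kappa)$ and all processes $V$.
\end{lemma}

\begin{proof}
We have $m(z)=c_0+c_1\Gamma(1-\gamma)z^\gamma$. In both cases, $\hat v$ is thus
smooth for $|\omega|\geq1$, and $\hat v$, $\hat v'$, $\hat v''$ are
$O(|\omega|^{-\gamma})$ there.

\emph{Step 1: the resonances are narrow.} Let $\bar\lambda$ be the mean of $\nu$
and $\Lambda$ a bound for its support. Then
\[
|A'(\omega)+i\bar\lambda|\leq\Lambda\int|1-e^{i\omega\lambda}|\,\nu(\diff\lambda)
\leq\Lambda\sqrt{2\operatorname{Re}A(\omega)}\leq\Lambda\sqrt{2|A_0(\omega)|}.
\]
So there is $\eta>0$ such that $(\operatorname{Im}A_0)'\leq-\bar\lambda/2$
wherever $|A_0|\leq\eta$ and $|\omega|$ is large. Cut a unit interval $J$ far
from the origin into a bounded number of pieces on which $A_0$ varies by at most
$\eta/2$. For $x\leq\eta/2$, each piece meets $\{|A_0|\leq x\}$ in measure at
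most $4x/\bar\lambda$. Hence $J\cap\{|A_0|\leq x\}$ has measure at most $Cx$ for
all $x>0$. If $R$ is large and $J$ meets $\{R/2\leq|\omega|\leq2R\}$, then
$|A_0|\geq cR^{-\kappa}$ on $J$, and integration over the level sets gives
\begin{equation}\label{eq:levels}
\int_J|A_0|^{-1}\leq C\log R,\qquad\int_J|A_0|^{-3}\leq CR^{2\kappa}.
\end{equation}

\emph{Step 2: one frequency band.} Take an even smooth partition of unity
$1=\zeta_0+\sum_R\zeta(\cdot/R)$, where $R$ runs over the large powers of two,
$\zeta_0$ has compact support, and $\zeta$ is supported in
$\{1/2\leq|\omega|\leq2\}$. Define $q^0$ and $q^R$ by
\[
\hat q^0=\zeta_0\,\hat v/A_0,\qquad\hat q^R=\zeta(\cdot/R)\,\hat v/A_0 .
\]
Then $q^0$ is the convolution of $v$ with a Schwartz function, so $q^0\in L^1$
and $[q^0*V]_1\leq C\ul V$. Each $q^R$ is a Schwartz function. By
\eqref{eq:levels}, on every unit interval,
\[
\int|\hat q^R|\leq CR^{-\gamma}\log R,\qquad
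\int\bigl(|\hat q^R|+|(\hat q^R)'|+|(\hat q^R)''|\bigr)\leq CR^{2\kappa-\gamma}.
\]
Let $\chi\in C_c^\infty(\R)$ satisfy $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. The
Fourier transform of $\chi(\cdot-j)q^R$ is
\[
\omega\mapsto\frac1{2\pi}\int e^{-ij(\omega-u)}\hat\chi(\omega-u)\,\hat q^R(u)\,\diff u .
\]
Estimating directly, or after two integrations by parts, we bound it by
$CR^{-\gamma}\min(\log R,j^{-2}R^{2\kappa})$. By Plancherel's theorem,
convolution with a function supported in an interval of fixed length has
$\ul\cdot$-operator norm at most a constant times the supremum of its Fourier
transform. Summing over $j$, we obtain
\begin{equation}\label{eq:band}
\ul{q^R*V}\leq CR^{\kappa-\gamma}\log R\;\ul V .
\end{equation}

\emph{Step 3: summation.} Let $\vartheta$ be a Schwartz function with
$\hat\vartheta=1$ on the support of $\zeta$, and
$\vartheta_R:=R\vartheta(R\,\cdot)$. Then $q^R=\vartheta_R*q^R$. Since
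$\norm{\Delta_h\vartheta_R}_1\leq C\min(1,Rh)\leq C(Rh)^s$, \eqref{eq:band} gives
\[
[q^R*V]_s\leq CR^{s+\kappa-\gamma}\log R\;\ul V .
\]
For a deterministic $f$, the Cauchy--Schwarz inequality on unit intervals gives
$\norm{\vartheta_R*f}_\infty\leq C\sqrt R\,\ul f$. Taking $f=q^R*V$ with
$V(t)=\operatorname{sign}q^R(-t)$, and evaluating at zero, we get
\[
\norm{q^R}_1\leq CR^{1/2+\kappa-\gamma}\log R .
\]
Both bounds are summable in $R$, so $q_v:=q^0+\sum_Rq^R$ has the required
properties.
\end{proof}

\begin{lemma}\label{lem:injective}
The operator $\T_{a_0}$ is injective on $\U$.
\end{lemma}

\begin{proof}
By \eqref{eq:A0}, the Fourier transform $\hat\ee^2/A_0$ of $\ee*q_\ee\in L^1$
extends to a bounded holomorphic function on the upper half-plane. So
$\ee*q_\ee$ is carried by $(-\infty,0]$, and \eqref{eq:product} gives
$\T_{\ee*q_\ee}\T_{a_0}=\T_\ee^2$. It suffices to show that $\T_\ee$ is
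injective.

If $\T_\ee V=0$, then $\int_t^\infty e^{-u}\E_sV_u\,\diff u=0$ for every $s\geq0$
and almost every $t>s$. Hence $\E_sV_t=0$ for almost every $t>s$. Letting $s$
increase to $t$ through the rationals gives $\E[V_t\mid\mathcal F_{t-}]=0$ for
almost every $t>0$. Now $V$ takes its values in a separable subspace of
$L^2(\Omega)$. On that subspace, $\E[\,\cdot\mid\mathcal F_{t-}]=\E_t$ for all but
countably many $t$. Thus $V=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizons}]
Since $\sqrt\omega\,\MI(1/\omega)$ is of order $\omega^{\gamma-1/2}$, part (b)
follows from Proposition~\ref{prop:resonance}. For (a), put
$a_1:=\delta_0+\check\nu*q_r-q_\ee\in\delta_0+L^1$. Then $a_0*a_1=\delta_0-k$. By
\eqref{eq:k} and \eqref{eq:A0}, $\hat a_1=(1-\hat k)/A_0$ is a quotient of two
numbers with positive real parts. It therefore avoids $(-\infty,0]$, and
Lemma~\ref{lem:WH} provides factors $b_\pm$ for $a_1$. By \eqref{eq:product},
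equation \eqref{eq:Z} reads
\[
\T_{a_0}\bigl(\T_{a_1}Z-\T_{\check\nu*q_r}P\bigr)=0 .
\]
By Lemma~\ref{lem:injective}, its unique solution is $Z=b_+*\T_wP$ with
$w:=b_-*\check\nu*q_r$. Lemma~\ref{lem:division} gives $[w*V]_s\leq C\ul V$ for
$s\in(1/2,\gamma-\kappa)$, so $Z$ is a Dirichlet process by
Lemma~\ref{lem:forecast}. As $\eps_1(h)=O(h^\gamma)$, the process $X-Z$ has zero
energy by Lemma~\ref{lem:impact}.
\end{proof}

\subsection{Finitely many horizons}

\begin{proof}[Proof of Corollary~\ref{cor:six}]
If $d=1$, then $A$ vanishes on an unbounded set. Let $d\geq2$. By Dirichlet's
approximation theorem, there are infinitely many positive integers $q$ such that
$2\pi q\lambda_j/\lambda_1\equiv\theta_j\pmod{2\pi}$ with
$|\theta_j|\leq2\pi q^{-1/(d-1)}$ for all $j$. Choose $u$ such that
$\sum_jp_j(\theta_j+u\lambda_j)=0$, and put $\omega:=2\pi q/\lambda_1+u$. The
first-order terms in $A(\omega)$ cancel, so
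\[
|A(\omega)|\leq\tfrac12\max_j(\theta_j+u\lambda_j)^2\leq C\omega^{-2/(d-1)}.
\]
Hence $\kappa(\nu)\geq2/(d-1)$. For $d\leq5$, the quantity
$\sqrt\omega\,|A(\omega)|$ stays bounded along a sequence tending to infinity.
Since $\MI(1/\omega)\to0$, Proposition~\ref{prop:resonance} proves (a).

For (b), let $q$ be an integer nearest to $\omega\lambda_1/(2\pi)$. Then
\[
\operatorname{Re}A(\omega)
\geq c\max_j\operatorname{dist}\Bigl(\frac{\omega\lambda_j}{2\pi},\mathbb Z\Bigr)^2
\geq c\max_{j\geq2}\operatorname{dist}\Bigl(\frac{q\lambda_j}{\lambda_1},\mathbb Z\Bigr)^2 .
\]
By the Borel--Cantelli lemma, for almost every $(\lambda_1,\dots,\lambda_d)$ and
every $\eta>0$, the last maximum is at least $q^{-2/(d-1)-\eta}$ for all large
$q$. So $\kappa(\nu)\leq2/(d-1)$, and Theorem~\ref{thm:horizons} applies.
\end{proof}

\section{Proofs of Section~\ref{sec:rough}}\label{app:rough}

\begin{proof}[Proof of Proposition~\ref{prop:frac}]
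Let $V:=\E_{T+1}P$. Since $\E|\Delta_hP_t|^2\leq Ch^{2H}$ uniformly in $t$, we
have $[V]_H<\infty$. Lemma~\ref{lem:impact}, applied to $\Delta_hV$, gives
$\ul{\Delta_h^2(r*V)}\leq Ch^\theta$. So $[r*V]_\theta<\infty$ by
\eqref{eq:second}. In the same way, $\xi$-regularity gives $[w*V]_s<\infty$ for
some $s\in(\theta,1)$ with $s\neq1/2$. By Lemma~\ref{lem:forecast}, $Z$ has order
$\min(s,1/2)$. Hence $\Pi=r*Z-r*P$ has order $s_0:=\min(\theta,1/2)>H$. If
$\theta\geq1/2$, then $S=M+Z-\Pi$ is diffusive.

Let $j_\gamma(t):=t^{\gamma-1}/\Gamma(\gamma)$ for $t>0$, and
$U:=Z-(1+c_0)\Pi$, which has order $s_0$. We have $I-c_0\Pi=U-P$, and
$j_\gamma*t^{-\gamma}=\Gamma(1-\gamma)$ on $(0,\infty)$. Convolving $I=\I\Pi$
with $j_\gamma$ therefore gives
\[
c_1\Gamma(1-\gamma)\,\Pi=j_\gamma*U-j_\gamma*P
=j_\gamma*U-\frac{\Gamma(H+1/2)}{\Gamma(\theta+1/2)}\,B^\theta .
\]
On bounded intervals, $\Delta_hj_\gamma$ has $L^1$-norm $O(h^\gamma)$. So
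$|\Delta_h^2(j_\gamma*U)|_T=O(h^{\gamma+s_0})$ for all $T$. As
$\theta<\min(1,\gamma+s_0)$, Marchaud's inequality shows that $j_\gamma*U$ has an
order larger than $\theta$. If $\theta<1/2$, so do $M$ and $Z$, and hence so does
$S-C_*B^\theta$. Since $|\Delta_hB^\theta|_T\geq ch^\theta$, the price is then
not diffusive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hawkes}]
By Karamata's theorem, for $z>0$,
\[
m_L(z)=1+\frac{\alpha_L}{1-\alpha_L}\,\frac zL\int_0^\infty e^{-zt/L}\bar\psi(t)\,\diff t
\longrightarrow1+c_1\Gamma(1-\gamma)z^\gamma=m(z).
\]
Also $m_L(0)=m(0)=1$. Hence $r_L\to r$ weakly, with convergence of the total
masses. Translations act continuously on $L^1(\R)$ and on $L^2(\R;L^2(\Omega))$.
It follows that $\mu_L:=\check\nu*(r_L-r)$ tends to zero in $L^1$, and that
$|(r_L-r)*V|_T\to0$ for every $V\in\U$. Subtracting the two equations
\eqref{eq:Z} gives
\[
\T_{\delta_0-k}(Z^L-Z)=\T_{\mu_L}(P-Z^L).
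\]
By Lemma~\ref{lem:WH},
\[
\norm{Z^L-Z}_T\leq C\norm{\mu_L}_1\bigl(\norm{P-Z}_T+\norm{Z^L-Z}_T\bigr),
\]
so $\norm{Z^L-Z}_T\to0$. The claim now follows from \eqref{eq:PiX} and
$\alpha_L\to1$.
\end{proof}

\end{document}
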